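\documentclass[journal,draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nopt}{N_{\rm opt}^q}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\minrk}{minrk}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Linear Index Coding in Cellular Networks With Pairwise Overlaps and the Cost of Limited Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how much limited coverage lengthens linear index codes in a cellular network with any number of senders. The senders are the vertices of a graph called the layout. It is assumed that each message is stored by one sender or by two adjacent senders, and that each receiver hears a home sender storing its wanted message and its side information. It is also assumed that, of any two adjacent senders, one is heard by all receivers that want or know a message shared by the two. Under these assumptions, the optimal linear codelength is proved to be at most $3/2$ times that for full coverage, and at most $4/3$ times for a bipartite layout. These constants are attained on hexagonal and square cells, respectively, and the sharp constant for a ring of $k$ cells is $k/(k-1)$. If, in addition, no receiver hears a whole cycle of the layout, we determine the optimal linear codelength exactly as the minimum of a noncommutative rank over the ordinary fitting matrices. As an application, deciding whether a scalar linear code can save even one transmission is shown to be NP-complete for three senders over every fixed finite field.
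\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{I}{ndex} coding, due to Birk and Kol \cite{BK}, shortens a broadcast by exploiting messages that the receivers already hold. For one sender, the optimal scalar linear codelength is the minimum rank of the fitting matrices \cite{BBJK}. This parameter is NP-hard to compute \cite{Peeters} and can depend strongly on the field \cite{LS}.

The problem in which the messages are spread over several senders was formulated in \cite{OHL}. Graph-theoretic schemes \cite{TOJ}, cooperative composite coding \cite{LOJ}, and optimal linear rates for classes of two-sender problems \cite{AAR} followed. In these works, each receiver hears every sender. A restriction on reception appears in embedded index coding \cite{PW}, where a task-based solution lets each receiver decode from only one sender. That restriction can make the codelength quadratic in the centralized one \cite{Haviv}.

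Kim and No \cite{KN} introduced the cellular model, where coverage determines which senders a receiver hears. Their results are the closest to ours. For full coverage, they showed that the problem reduces to the single sender problem when, for each receiver, some sender stores both its wanted message and its side information \cite[Proposition 1]{KN}. Also for full coverage, they showed that linear coding helps exactly when there is a message-connected $0$-cycle \cite[Theorem 4]{KN}. For limited coverage with two senders, they found the optimal binary linear codelength and a condition under which nothing is lost \cite[Theorem 5 and Proposition 3]{KN}. We do not know of a published counterpart for three or more cells.

With three cells, the overlaps can form a cycle. Let three senders store $\{x_1,x_2\}$, $\{x_2,x_3\}$, and $\{x_3,x_1\}$, and let the receiver in cell $i$ want $x_i$ and know $x_{i+1}$, with indices modulo $3$. With full coverage, $x_1-x_2$ and $x_2-x_3$ suffice. If each receiver misses one of the other two senders, three transmissions are necessary.

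In this paper, we show that this example is the worst case in a class of networks of arbitrary size. In this class, each message is stored by at most two senders, each receiver hears a home sender satisfying the above condition of Kim and No, and the coverage is \emph{anchored}. The last condition means that, of two senders sharing messages, one is heard by every receiver that wants or knows one of those messages. The worst-case ratio of the optimal linear codelength to that for full coverage is then as follows, over every finite field.
\begin{center}
\begin{tabular}{l|c}
Layout of the senders & Worst-case ratio\\ \hline
Forest (e.g., a line of cells) & $1$\\
Ring of $k\ge3$ cells & $k/(k-1)$\\
Bipartite with a $4$-cycle (e.g., square cells) & $4/3$\\
Containing a triangle (e.g., hexagonal cells) & $3/2$
\end{tabular}
\end{center}
All of these ratios are achieved by one encoding procedure. We prove that the procedure is optimal among linear codes for every instance in the class in which no receiver hears a whole cycle of senders. Thus, hearing more senders is useless for linear codes until a cycle is closed.

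Furthermore, for three cells in this class, we prove that deciding whether a scalar linear code beats uncoded transmission is NP-complete and that the answer can depend on the field. Hence, the $0$-cycle criterion has no field-independent extension to three cells, and no polynomial-time extension unless ${\rm P}={\rm NP}$.

Several tools come from other areas. The forest case is close to rank decomposition under chordal bipartite zero patterns \cite{DHM}. The saving of our procedure is an analogue of Friedman's maximum excess of a sheaf on a graph, and our twisted matrix is an analogue of his twisted homology \cite{Friedman}. The converse uses a linear version of Stallings folding \cite{Stallings}, and the bound $4/3$ uses a filtration of Harder--Narasimhan type \cite{HN}.

Section \ref{sec:prelim} states the model. Section \ref{sec:enc} gives the encoding procedure and its converse, and Section \ref{sec:prop} derives the constants $3/2$ and $4/3$. Rings and NP-completeness are treated in Section \ref{sec:ring}, and Section \ref{sec:concl} concludes the paper.

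\section{Preliminary}\label{sec:prelim}

\subsection{Notations}
We write $Z[n]=\{1,\ldots,n\}$ and denote the $j$th unit vector of $\Fq^n$ by $\mathbf{u}_j$. The restriction of a vector to $J\subseteq Z[n]$ is obtained by setting its coordinates outside $J$ to zero. For any two subspaces $W$ and $U$, we write $\dim(W/U)=\dim(W+U)-\dim U$.

\subsection{Problem Formulation}
There are $n$ messages $\mathbf{x}=(x_1,\ldots,x_n)\in\Fq^n$ and $m\ge1$ receivers. Receiver $R_i$ wants $x_{f(i)}$ and knows the messages indexed by $\mathcal{X}_i$, where $f(i)\notin\mathcal{X}_i$. These data form the side information graph $\G$. Let $\mathcal{K}_i=\{f(i)\}\cup\mathcal{X}_i$.

The senders are the vertices of a finite simple graph $\Gamma=(S,E)$, called the \emph{layout}. Sender $s$ stores the messages indexed by $M_s$, and $R_i$ hears the senders in $H_i\subseteq S$. Let $M=(M_s)_{s\in S}$. We call $H=(H_i)_{i\in Z[m]}$ the \emph{coverage}. It plays the role of $R$ in \cite{KN}.

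\begin{definition}\label{def:instance}
A triple $(\G,M,H)$ is an \emph{instance on $\Gamma$} if the following hold:
\begin{enumerate}
\item Each message is stored either by exactly one sender or by exactly two senders, which are adjacent in $\Gamma$.
\item Each $R_i$ has a designated \emph{home} $h(i)\in H_i$ with $\mathcal{K}_i\subseteq M_{h(i)}$.
\end{enumerate}
\end{definition}

Both conditions are assumed throughout the paper. The receivers with home $s$ form \emph{cell} $s$. For $e=\{s,t\}\in E$, the set $M_e=M_s\cap M_t$ is called an \emph{overlap}. Overlaps may be empty, and they are pairwise disjoint. A message in no overlap is \emph{private}. Let $L_s$ and $L_e$ be the spaces of vectors in $\Fq^n$ supported on $M_s$ and $M_e$, respectively.

\begin{definition}
The coverage is \emph{anchored} if every edge $e$ has an end, called its \emph{anchor}, which belongs to $H_i$ whenever $\mathcal{K}_i\cap M_e\ne\emptyset$. The coverage is \emph{acyclic} if every $H_i$ induces a forest in $\Gamma$.
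\end{definition}

\begin{example}\label{ex:layouts}
Each of the following coverages is both anchored and acyclic.
\begin{enumerate}
\item In a line or a ring, each receiver hears its home and the preceding sender.
\item For square cells, $\Gamma$ is a square grid. Each receiver hears its home and the left and lower neighbors of its home.
\item For hexagonal cells, $\Gamma$ is a triangular grid. Each receiver hears its home and the neighbors in the directions $0^\circ$, $120^\circ$, and $240^\circ$.
\end{enumerate}
\end{example}

\begin{definition}
A scalar linear index code, denoted by a $(\G,M,H)$-IC, is a family of subspaces $W_s\subseteq L_s$ with the following property. If each sender $s$ transmits $\mathbf{x}\cdot w$ for all $w$ in a basis of $W_s$, then each $R_i$ can recover $x_{f(i)}$ from its side information and the transmissions of the senders in $H_i$. The codelength is $\sum_s\dim W_s$.
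\end{definition}

The least codelength is denoted by $\Nopt(\G,M,H)$, and by $\Nopt(\G,M)$ for full coverage, that is, when every $H_i$ is $S$. A \emph{fitting matrix} is an $n\times m$ matrix $F$ over $\Fq$ whose $i$th column $F_i$ is supported on $\mathcal{K}_i$ and has $1$ in position $f(i)$. The least rank of a fitting matrix is $\minrk_q(\G)$. We use the standard decoding criterion (cf.\ \cite{BBJK}).

\begin{claim}\label{claim:dec}
Subspaces $W_s\subseteq L_s$ form a $(\G,M,H)$-IC if and only if some fitting matrix satisfies $F_i\in\sum_{s\in H_i}W_s$ for all $i$.
\end{claim}

Indeed, $R_i$ can decode exactly when $\mathbf{u}_{f(i)}$ lies in the span of $\sum_{s\in H_i}W_s$ and the vectors $\mathbf{u}_j$, $j\in\mathcal{X}_i$. With full coverage, it suffices to choose a basis among the columns of $F$ and to send each chosen column from its home. This gives $\Nopt(\G,M)=\minrk_q(\G)$, as in \cite[Proposition 1]{KN}.

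\section{Encoding Procedure of $(\G,M,H)$-IC}\label{sec:enc}

In this section, we attach to each fitting matrix a parameter which replaces its rank when coverage is limited.

\begin{definition}
A subspace $U\subseteq\Fq^n$ is \emph{split} if $U=\bigoplus_{e\in E}U_e$ with $U_e\subseteq L_e$. For a split $U$ and a family $V$ of subspaces $V_s\subseteq L_s$, let
\[
\len(V,U)=\dim U+\sum_{s\in S}\dim(V_s/U).
\]
For a fitting matrix $F$, let $V_s$ be the span of the columns $F_i$ with $h(i)=s$, and let $\lambda(F)$ be the minimum of $\len(V,U)$ over all split $U$.
\end{definition}

\begin{theorem}\label{thm:exact}
Let $(\G,M,H)$ be an instance on any layout $\Gamma$, and let $F$ range over the fitting matrices.
\begin{enumerate}
\item If $H$ is anchored, then $\Nopt(\G,M,H)\le\min_F\lambda(F)$.
\item If $H$ is acyclic, then $\Nopt(\G,M,H)\ge\min_F\lambda(F)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
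First, fix $F$ and a split $U$. For each $e$, choose a projection of $L_e$ with kernel $U_e$. Together with the identity on the private coordinates, these define a projection $\pi$ of $\Fq^n$ with kernel $U$ which maps each $L_s$ into itself. The anchor of $e$ transmits a basis of $U_e$, and sender $s$ transmits a basis of $\pi(V_s)$. This takes $\len(V,U)$ transmissions. Receiver $R_i$ obtains $\mathbf{x}\cdot\pi(F_i)$ from its home. The vector $F_i-\pi(F_i)$ lies in the sum of those $U_e$ for which $M_e$ meets $\mathcal{K}_i$, and $R_i$ hears their anchors. Thus, $R_i$ obtains $\mathbf{x}\cdot F_i$, which proves 1).

Next, let $W=(W_s)$ be a code of length $N$ and let $F$ be given by Claim \ref{claim:dec}. Since $\len(W,0)=N$, we can choose a split $U$ of the largest dimension subject to $\len(W,U)\le N$. Then,
\begin{equation}\label{eq:folded}
(W_t+U)\cap L_e\subseteq U\qquad\text{for all }t\in S,\ e\in E.
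\end{equation}
Otherwise, we could add to $U_e$ a vector of the left side which is not in $U$. This would increase $\dim U$ by one, decrease $\dim(W_t/U)$ by one, and increase no other term of $\len(W,U)$, contrary to the choice of $U$.

Fix $i$. Choose a minimal set $K$ with $h(i)\in K\subseteq H_i$ for which we can write
\[
F_i=u+\sum_{s\in K}w_s,\qquad u\in U,\quad w_s\in W_s.
\]
Suppose that $|K|\ge2$. Since $K$ induces a forest, it has two vertices with at most one neighbor in $K$. Let $t\ne h(i)$ be such a vertex and let $J=M_t\setminus\bigcup_{s\in K\setminus\{t\}}M_s$. The set $J$ consists of private messages and whole overlaps, so the restriction $u'$ of $u$ to $J$ belongs to $U$. The vectors $F_i$ and $w_s$, $s\in K\setminus\{t\}$, vanish on $J$. Hence, $w_t+u'$ is supported on $M_t\setminus J$, which is either empty or a single overlap. By \eqref{eq:folded}, $w_t+u'\in U$. Thus, $w_t\in U$ and $t$ can be removed from $K$, a contradiction.

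Therefore, $F_i\in W_{h(i)}+U$ for all $i$, that is, $V_s\subseteq W_s+U$ for all $s$. It follows that $\lambda(F)\le\len(V,U)\le\len(W,U)\le N$.
\end{IEEEproof}

\begin{example}
Let $q=2$ and let $\Gamma$ be the path on senders $1,2,3,4$ with successive overlaps $\{1,2\}$, $\{3,4\}$, and $\{5,6\}$. Each $R_i$ wants $x_i$ and knows the next message on the cycle $1\to2\to4\to6\to5\to3\to1$. The homes of $R_1,\ldots,R_6$ are $1,2,2,3,3,4$, and each receiver also hears the sender preceding its home, if there is one. Let $U$ be spanned by $\mathbf{u}_1+\mathbf{u}_2$, $\mathbf{u}_3+\mathbf{u}_4$, and $\mathbf{u}_5+\mathbf{u}_6$. Then, sender $1$ transmits $x_1+x_2$, sender $2$ transmits $(x_3+x_4,\,x_2+x_4)$, and sender $3$ transmits $(x_5+x_6,\,x_4+x_6)$. The codelength is $5$. Note that $\mathbf{u}_3+\mathbf{u}_4$ is not a column of any fitting matrix.
\end{example}

\begin{cor}\label{cor:forest}
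Fix $\G$, $M$, and the homes. All anchored acyclic coverages have the same optimal linear codelength. If $\Gamma$ is a forest, this codelength is $\minrk_q(\G)$.
\end{cor}
\begin{IEEEproof}
The parameter $\lambda(F)$ does not depend on $H$. If $\Gamma$ is a forest, full coverage is anchored and acyclic.
\end{IEEEproof}

For instance, with square cells, hearing the entire row and column of the home is no better than the coverage in Example \ref{ex:layouts}.

Now, we identify $\lambda(F)$. Partition $Z[n]$ into the overlaps and the sets of private messages of the individual senders. For a sender $s$ and a part $J$, let $F^{(s,J)}$ agree with $F$ in the rows of $J$ and the columns of cell $s$, and be zero elsewhere.

\begin{proposition}\label{prop:nc}
The parameter $\lambda(F)$ is the rank of $\sum_{s,J}z_{s,J}F^{(s,J)}$ over the free skew field in the noncommuting variables $z_{s,J}$. For fixed $q$, a minimizing $U$ can be found from $F$ in deterministic polynomial time.
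\end{proposition}
\begin{IEEEproof}
By \cite[Theorem 1]{FR}, this rank is the minimum over subspaces $P\subseteq\Fq^m$ of
\[
m-\dim P+\dim\sum_{s,J}F^{(s,J)}P.
\]
By \cite[Theorem 1.5 and Corollary 1.7]{IQS}, applied after padding with zeros to square size, a minimizer can be found in deterministic polynomial time. Replacing $P$ by the sum of its restrictions to the cells does not decrease $\dim P$ or change the last term. Hence, the rank is the minimum of $\dim U+\sum_s\dim(V_s/U)$ over all $U=\bigoplus_JU_J$ with $U_J$ supported on $J$, and $U=\sum_{s,J}F^{(s,J)}P$ attains it. If $J$ is the private part of $s$, deleting $U_J$ lowers $\dim U$ by $\dim U_J$, raises $\dim(V_s/U)$ by at most that amount, and leaves the other terms unchanged. Thus, $U$ can be made split.
\end{IEEEproof}

\section{Properties of $(\G,M,H)$-IC}\label{sec:prop}

In this section, $\lambda(F)$ is compared with $\rank F$. The main step is the following inequality for subspaces.

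\begin{lemma}\label{lem:main}
Let $A_s$, $s\in S$, be subspaces spanning a finite-dimensional space $A$. For a subspace $Y\subseteq A$, let
\[
g_c(Y)=c\dim Y-\sum_{s\in S}\dim(A_s\cap Y),
\]
and let $\delta=\sum_{s\in S}\dim A_s-\sum_{\{s,t\}\in E}\dim(A_s\cap A_t)$.
\begin{enumerate}
\item If $g_3(Y)\ge0$ for all $Y$, then $g_3(A)\le2\delta$.
\item Assume that $\Gamma$ is bipartite with parts $S_1,S_2$ and that $\sum_{t\in S_2}A_t=A$. If $g_4(Y)\ge0$ for all $Y$, then $g_4(A)\le3\delta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Since $A_s\cap(Y+Y')\supseteq(A_s\cap Y)+(A_s\cap Y')$, we have
\begin{equation}\label{eq:super}
\dim(A_s\cap(Y+Y'))+\dim(A_s\cap Y\cap Y')\ge\dim(A_s\cap Y)+\dim(A_s\cap Y').
\end{equation}
In case 1), this gives $g_3(Y+Y')\le g_3(Y)+g_3(Y')-g_3(Y\cap Y')\le g_3(Y)+g_3(Y')$. Hence,
\[
g_3(A)\le\sum_tg_3(A_t)=2\sum_t\dim A_t-\sum_t\sum_{s\ne t}\dim(A_s\cap A_t)\le2\delta.
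\]

In case 2), we may assume that $A\ne0$. Let $\sigma_l(Y)=\sum_{s\in S_l}\dim(A_s\cap Y)$ for $l=1,2$. Construct a chain $0=Y_0\subsetneq\cdots\subsetneq Y_p=A$ by choosing $Y_j\supsetneq Y_{j-1}$ to maximize
\[
b_j=\frac{\sigma_2(Y_j)-\sigma_2(Y_{j-1})}{d_j},\qquad\text{where } d_j=\dim Y_j-\dim Y_{j-1}.
\]
We have $b_j\ge b_{j+1}$, because otherwise $Y_{j+1}$ would have been a better choice than $Y_j$. Also, $b_pd_p=\sum_{t\in S_2}\dim(A_t/Y_{p-1})\ge d_p$, because these $A_t$ span $A$. Thus, $b_1\ge\cdots\ge b_p\ge1$.

For any $Y$, inequality \eqref{eq:super} and the maximality of $b_j$ give
\begin{align*}
\sigma_2(Y\cap Y_j)-\sigma_2(Y\cap Y_{j-1})
&\le\sigma_2((Y\cap Y_j)+Y_{j-1})-\sigma_2(Y_{j-1})\\
&\le b_j\big(\dim(Y\cap Y_j)-\dim(Y\cap Y_{j-1})\big).
\end{align*}
Let $a_j=\sigma_1(Y_j)-\sigma_1(Y_{j-1})\ge0$. Summing over $j$ and over $Y=A_s$, $s\in S_1$, we obtain
\[
\sum_{\{s,t\}\in E}\dim(A_s\cap A_t)\le\sum_{s\in S_1}\sigma_2(A_s)\le\sum_jb_ja_j.
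\]
Let $\gamma_j=g_4(Y_j)-g_4(Y_{j-1})=(4-b_j)d_j-a_j$. Since $\sum_s\dim A_s=\sum_j(a_j+b_jd_j)$,
\[
\delta\ge\sum_j(a_j+b_jd_j-b_ja_j)=\sum_j\big((b_j-2)^2d_j+(b_j-1)\gamma_j\big).
\]
Since $g_4(A)=\sum_j\gamma_j$, it follows that
\[
3\delta-g_4(A)\ge\sum_jT_j,\qquad\text{where } T_j=3(b_j-2)^2d_j+(3b_j-4)\gamma_j.
\]
If $b_j\ge4/3$, then $T_j\ge(3b_j-4)\gamma_j$. If $b_j<4/3$, then $\gamma_j\le(4-b_j)d_j$ yields
\[
T_j\ge\big(3(b_j-2)^2-(4-3b_j)(4-b_j)\big)d_j=4(b_j-1)d_j\ge0.
\]
In both cases, $T_j\ge\omega_j\gamma_j$ with $\omega_j=\max\{3b_j-4,0\}$. Put $\omega_{p+1}=0$. The sequence $\omega_j$ is nonincreasing, so
\[
\sum_jT_j\ge\sum_j\omega_j\gamma_j=\sum_j(\omega_j-\omega_{j+1})g_4(Y_j)\ge0.
\]
This proves 2).
\end{IEEEproof}

The next theorem applies Lemma \ref{lem:main} to the linear relations among the cells.

\begin{theorem}\label{thm:price}
For an instance on any layout $\Gamma$, every fitting matrix satisfies $\lambda(F)\le\frac32\rank F$. Consequently, if $H$ is anchored, then
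\[
\Nopt(\G,M)\le\Nopt(\G,M,H)\le\tfrac32\,\Nopt(\G,M).
\]
If $\Gamma$ is bipartite, both statements hold with $\frac43$ in place of $\frac32$.
\end{theorem}
\begin{IEEEproof}
Let $c=4$ if $\Gamma$ is bipartite and $c=3$ otherwise. Let $B=\sum_s\dim V_s$ and $\rho=\rank F$. The space of relations
\[
C=\Big\{(v_s)_{s\in S}: v_s\in V_s,\ \sum_sv_s=0\Big\}
\]
has dimension $B-\rho$. In a relation, each $v_s$ vanishes on the private coordinates, and $v_s$ and $-v_t$ agree on $M_e$ for $e=\{s,t\}$. For a subspace $D\subseteq C$, let $D_s$ be its image under $v\mapsto v_s$. Then, $D_s$ and $D_t$ have the same restriction to $M_e$, which we denote by $D_e$. The split subspace $\bigoplus_eD_e$ contains every $D_s$. Hence,
\begin{equation}\label{eq:relations}
\lambda(F)\le B-\sum_s\dim D_s+\sum_e\dim D_e.
\end{equation}

Choose $D\subseteq C$ to maximize $\Phi(D)=c\dim D-\sum_s\dim D_s$. Let $A$ be the dual space of $D$, and let $A_s$ consist of the functionals that depend only on $v_s$. Then, $\dim A_s=\dim D_s$ and the $A_s$ span $A$. A functional depending only on the restriction of $v_s$ to $M_e$ lies in $A_s\cap A_t$, so $\dim D_e\le\dim(A_s\cap A_t)$. Thus, \eqref{eq:relations} gives $\lambda(F)\le B-\delta$, with $\delta$ as in Lemma \ref{lem:main}. In the bipartite case, a relation is determined by its components in $S_2$, so $\sum_{t\in S_2}A_t=A$.

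For $Y\subseteq A$, let $D'\subseteq D$ be the annihilator of $Y$. Then, $\dim D'=\dim D-\dim Y$ and $\dim D'_s=\dim A_s-\dim(A_s\cap Y)$. Therefore, $g_c(Y)=\Phi(D)-\Phi(D')\ge0$, and Lemma \ref{lem:main} gives
\[
(c-1)\delta\ge g_c(A)=\Phi(D)\ge\Phi(C)\ge c(B-\rho)-B.
\]
It follows that $\lambda(F)\le B-\delta\le\frac{c}{c-1}\rho$. Taking $F$ of minimum rank and applying Theorem \ref{thm:exact} completes the proof.
\end{IEEEproof}

\begin{remark}
The noncommutative rank of a linear matrix is at most twice its rank in commuting indeterminates \cite{FR}. Theorem \ref{thm:price} compares it instead with the rank at the single point where every $z_{s,J}$ is $1$, which can be smaller than both. By Proposition \ref{prop:nc}, the code in Theorem \ref{thm:price} can be computed in polynomial time from an optimal single sender linear code.
\end{remark}

The following construction shows that the constants cannot be improved, even if the cellular code is allowed to be nonlinear.

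\begin{proposition}\label{prop:cycle}
Let $s_a$, $a\in\mathbb{Z}_k$, be a cycle of $\Gamma$. Consider $k$ messages, where $x_a$ is stored by $s_{a-1}$ and $s_a$, and let $R_a$ have home $s_a$, want $x_a$, and know $x_{a+1}$. Then, $\Nopt(\G,M)=k-1$. For every acyclic coverage, every zero-error code over any finite message alphabet has total length at least $k$, measured in message symbols.
\end{proposition}
\begin{IEEEproof}
The graph $\G$ is a directed cycle, whose minimum rank is $k-1$. Let the message alphabet be $\mathcal{A}$, where $|\mathcal{A}|\ge2$, and let $s_a$ transmit $\varphi_a(x_a,x_{a+1})\in\mathcal{B}_a$. The other senders store nothing. For an integer $t\ge1$, take any $y_j\in\mathcal{A}$, $j\in\mathbb{Z}$, with period $tk$, and form the $tk$ words $\varphi_{j\bmod k}(y_j,y_{j+1})$.

We claim that these words and $y_{j+1}$ determine $y_j$. Let $a=j\bmod k$. Since the coverage is acyclic, $R_a$ misses some $s_b$ with $b\ne a$. Choose $j'\equiv b\pmod k$ with $j-k<j'<j$, and set $x_{l\bmod k}=y_l$ for $j'<l\le j'+k$. Then, $x_a=y_j$ and $x_{a+1}=y_{j+1}$, and each sender of the cycle other than $s_b$ transmits one of the above words. Thus, the decoder of $R_a$ returns $y_j$.

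Consequently, the words and $y_0$ determine the whole sequence, so $\prod_a|\mathcal{B}_a|^t\ge|\mathcal{A}|^{tk-1}$. Letting $t\to\infty$ gives $\sum_a\log_{|\mathcal{A}|}|\mathcal{B}_a|\ge k$.
\end{IEEEproof}

Let $\kappa_q(\Gamma)$ be the supremum of $\Nopt(\G,M,H)/\Nopt(\G,M)$ over the instances on $\Gamma$ with anchored coverage.

\begin{cor}\label{cor:sharp}
We have $\kappa_q(\Gamma)=1$ if and only if $\Gamma$ is a forest. If $\Gamma$ contains a triangle, then $\kappa_q(\Gamma)=3/2$. If $\Gamma$ is bipartite and contains a $4$-cycle, then $\kappa_q(\Gamma)=4/3$.
\end{cor}
\begin{IEEEproof}
In Proposition \ref{prop:cycle}, the coverage $H_a=\{s_{a-1},s_a\}$ is anchored and acyclic. Hence, a $k$-cycle in $\Gamma$ gives $\kappa_q(\Gamma)\ge k/(k-1)$. The upper bounds are Corollary \ref{cor:forest} and Theorem \ref{thm:price}.
\end{IEEEproof}

\begin{remark}
The anchors cannot be dispensed with. Let two senders both store $x_1$ and $x_2$, and let two receivers with different homes each want the message that the other knows. If each hears only its home, the ratio is $2$.
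\end{remark}

\begin{remark}
Theorems \ref{thm:exact} and \ref{thm:price} also apply to vector linear codes with $t$ symbols per message. It suffices to split each message into $t$ messages and each receiver into $t$ receivers, which preserves all of the assumptions.
\end{remark}

\section{Application to Ring Network}\label{sec:ring}

Now, we consider cells arranged in a circle, as in the circular version of Wyner's model \cite{Wyner}. In this case, one commuting variable suffices in Proposition \ref{prop:nc}.

\subsection{Problem Description: Ring of $k$ Senders}
Let $\Gamma$ be the cycle on $S=\mathbb{Z}_k$, where $k\ge3$. We call $M_s\setminus M_{s+1}$ \emph{zone} $s$. The zones partition $Z[n]$, and the overlap of $s$ and $s+1$ lies in zone $s+1$.

\begin{definition}
For a fitting matrix $F$, let $F^{(1)}$ be obtained by restricting each column $F_i$ to $M_{h(i)+1}$, and let $F^{(0)}=F-F^{(1)}$. The \emph{twisted fitting matrix} is $F(z)=F^{(0)}+zF^{(1)}$, regarded as a matrix over the rational function field $\Fq(z)$.
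\end{definition}

\begin{example}
For the three cells in Section \ref{sec:intro},
\[
F(z)=\begin{pmatrix}1&0&cz\\ az&1&0\\ 0&bz&1\end{pmatrix},\qquad a,b,c\in\Fq.
\]
The determinant $1+abcz^3$ can vanish at $z=1$, but it is never the zero polynomial.
\end{example}

\subsection{Encoding Procedure for the Ring}
The following proof uses a minimal polynomial basis of the kernel, a standard device for matrix pencils and convolutional codes \cite{Forney}.

\begin{theorem}\label{thm:ring}
For an instance on a ring, $\lambda(F)=\rank F(z)$ for every fitting matrix $F$. Hence, $\Nopt(\G,M,H)=\min_F\rank F(z)$ if $H$ is anchored and acyclic.
\end{theorem}
\begin{IEEEproof}
First, let $U$ be split. Let $P_s$ consist of the vectors $y\in\Fq^m$ supported on cell $s$ with $Fy\in U$. Then, $P=\bigoplus_sP_s$ has codimension $\sum_s\dim(V_s/U)$. For $y\in P_s$, the vector $F^{(1)}y$ is the restriction of $Fy$ to an overlap. Thus, both $F^{(1)}$ and $F^{(0)}$ map $P$ into $U$, and $\rank F(z)\le\len(V,U)$.

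Next, let $P$ be the span of the coefficients of all polynomial vectors $y(z)=\sum_ly_lz^l$ with $F(z)y(z)=0$. This equation means that
\begin{equation}\label{eq:pencil}
F^{(0)}y_l+F^{(1)}y_{l-1}=0\qquad\text{for all }l,
\end{equation}
where absent coefficients are zero. Hence, $F^{(0)}P=F^{(1)}P$. Denote this space by $U$. Let $y_l^s$ be the restriction of $y_l$ to cell $s$. Restricting \eqref{eq:pencil} to zone $s$ gives $F^{(0)}y_l^s+F^{(1)}y_{l-1}^{s-1}=0$. Therefore, $\sum_ly_l^{a+l}z^l$ is again a kernel vector for each $a\in\mathbb{Z}_k$, and $P$ is the direct sum of its restrictions $P_s$ to the cells. It follows that $U=\bigoplus_sF^{(1)}P_s$ is split. Since $FP_s\subseteq U$,
\[
\lambda(F)\le\dim F^{(0)}P+m-\dim P=m-\dim(P\cap\ker F^{(0)}).
\]

Choose a basis of $\ker F(z)$ consisting of polynomial vectors with the least sum of degrees. Their constant terms are linearly independent. Otherwise, a nontrivial $\Fq$-linear combination of the basis vectors would be divisible by $z$, and the quotient could replace a vector of the highest degree in that combination. These constant terms lie in $P\cap\ker F^{(0)}$. Thus, $\lambda(F)\le m-\dim\ker F(z)=\rank F(z)$. The last assertion follows from Theorem \ref{thm:exact}.
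\end{IEEEproof}

\begin{cor}
For the ring $\Gamma$ of $k\ge3$ senders, $\kappa_q(\Gamma)=k/(k-1)$.
\end{cor}
\begin{IEEEproof}
The lower bound was shown in the proof of Corollary \ref{cor:sharp}. Let $r=\rank F(z)$ and take a nonzero $r\times r$ minor of $F(z)$. It is a polynomial of degree at most $r$. For $s=0,\ldots,k-1$, multiply the rows of zone $s$ by $z^{-s}$ and the columns of cell $s$ by $z^s$. Every entry becomes a constant or a constant multiple of $\tau=z^k$. The chosen submatrix becomes a polynomial matrix $T(\tau)$, where $T(1)$ is a submatrix of $F$, and its determinant is multiplied by a power of $z$. Hence, the highest and lowest exponents of $\tau$ in $\det T(\tau)$ differ by at most $r/k$, and $\tau=1$ has multiplicity at most $r/k$ as a root.

On the other hand, constant row operations make $r-\rank T(1)$ rows of $T(\tau)$ divisible by $\tau-1$. Thus, $\rank F\ge r-r/k$. Theorems \ref{thm:exact} and \ref{thm:ring} now give the upper bound.
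\end{IEEEproof}

\subsection{Hardness of Reducing Codelength With Three Senders}
After \cite[Example 6]{KN}, Kim and No pointed out the difficulty of finding a general condition for the optimal cellular codelength to equal $n$. Their setting has two senders. We show that, with three senders, this question contains the whole minimum rank problem.

Call an instance on the ring $\mathbb{Z}_3$ \emph{basic} if $m=n$, $f(i)=i$, no message is private, and $H_i=\{h(i)-1,h(i)\}$ for all $i$. Its coverage is anchored and acyclic, and sender $s$ stores zones $s$ and $s+1$. A loopless digraph $\mathcal{D}$ on $Z[p]$ is viewed as a side information graph in which receiver $i$ wants message $i$ and knows message $j$ for each arc $(i,j)$.

\begin{theorem}\label{thm:hard}
Given a loopless digraph $\mathcal{D}$ on $p\ge2$ vertices and $r\in Z[p]$, one can construct in polynomial time a basic instance with $n=O(p^3)$ such that, for every prime power $q$,
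\[
\Nopt(\G,M,H)<n\quad\text{if and only if}\quad\minrk_q(\mathcal{D})\le r.
\]
\end{theorem}
\begin{IEEEproof}
We identify each message with the receiver that wants it. The \emph{main} messages are $a_i,b_i,c_i,d_i$ for $i\in Z[p]$ and $y_l$ for $l\in Z[r]$. All of them lie in zone $0$ and have home $0$.

Side information is specified by \emph{links} $v\xrightarrow{w}v'$ between main messages, where $w$ is an integer. If $w=0$, the link means that $v$ knows $v'$. If $w\ne0$, we create new messages $v_0,\ldots,v_{3|w|-1}$ for this link and put $v_{3|w|}=v'$. Then, $v$ knows $v_0$, and each new $v_l$ knows only $v_{l+1}$. For $w>0$, the new message $v_l$ lies in zone $l$ and has home $l$. For $w<0$, it lies in zone $-l$ and has home $-l-1$. Zones and homes are taken modulo $3$. In both cases, Definition \ref{def:instance} is satisfied.

Let $\epsilon_i=ip+1$, let $i^+=i+1$ for $i<p$, and let $p^+=1$. For all $i\in Z[p]$ and $l\in Z[r]$, we use the links
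\begin{gather*}
b_i\xrightarrow{0}a_i,\qquad b_i\xrightarrow{\epsilon_i-i}d_i,\qquad d_i\xrightarrow{0}b_i,\qquad d_i\xrightarrow{\epsilon_i-i}d_i,\\
y_l\xrightarrow{0}a_i,\qquad c_i\xrightarrow{0}b_i,\qquad c_i\xrightarrow{0}y_l,\qquad a_{i^+}\xrightarrow{i^+-\epsilon_i}c_i,
\end{gather*}
together with $c_i\xrightarrow{0}a_j$ for each arc $(i,j)$ of $\mathcal{D}$. There are $3p$ links with $w\ne0$, each with $|w|\le p^2$, so $n=O(p^3)$.

First, we rewrite the condition $\Nopt(\G,M,H)<n$. By Theorem \ref{thm:ring}, it holds exactly when $\mathbf{x}F(z)=0$ has a nonzero solution over $\Fq(z)$ for some fitting matrix $F$. We name each unknown after its message and put $\tau=z^3$. Along a link, $v_l$ is an arbitrarily chosen $\Fq$-multiple of $zv_{l+1}$ if $w>0$, and of $z^{-1}v_{l+1}$ if $w<0$. After eliminating these unknowns, the system says that each main $v$ is a linear combination of the terms $\tau^wv'$ over its links $v\xrightarrow{w}v'$. The coefficients lie in $\Fq$ and can be chosen freely.

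With $\theta_i=\tau^{\epsilon_i-i}$, the equations for $b_i$ and $d_i$ are
\[
b_i=\alpha_ia_i+\beta_i\theta_id_i,\qquad d_i=\gamma_ib_i+\eta_i\theta_id_i.
\]
Let $\mu_i=\beta_i\gamma_i+\eta_i$. Since $\epsilon_i>i$, we have $1-\mu_i\theta_i\ne0$. Thus, $a_i$ determines $b_i$ and $d_i$, and $b_i=\alpha_ia_i(1-\eta_i\theta_i)/(1-\mu_i\theta_i)$. Eliminating also $y_l$ and $c_i$ and absorbing constant factors, we obtain
\begin{equation}\label{eq:system}
a_{i^+}=\tau^{i^+-\epsilon_i}\Big(\alpha_i\frac{1-\eta_i\theta_i}{1-\mu_i\theta_i}\,a_i+\sum_{j=1}^p(B+Q)_{ij}a_j\Big),\qquad i\in Z[p].
\end{equation}
Here, $\alpha_i,\eta_i,\mu_i\in\Fq$, the matrix $B\in\Fq^{p\times p}$ is supported on the arcs of $\mathcal{D}$, and $Q\in\Fq^{p\times p}$ has rank at most $r$. Every such choice of parameters occurs.

Put $a_j=\tau^j\xi_j$ and $\zeta=1/\tau$. Then, \eqref{eq:system} becomes $\Psi(\zeta)\xi=0$, where
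\[
\Psi(\zeta)=\diag(\psi_i)-\Pi+\big((B+Q)_{ij}\,\zeta^{\epsilon_i-j}\big)_{i,j},\qquad
\psi_i=\alpha_i\zeta^{\epsilon_i-i}\,\frac{\zeta^{\epsilon_i-i}-\eta_i}{\zeta^{\epsilon_i-i}-\mu_i},
\]
and $\Pi$ is the permutation matrix with ones at the positions $(i,i^+)$. The exponents $\epsilon_i-j$ run through $1,\ldots,p^2$ without repetition. If $\mu_i\ne0$, then $\psi_i$ is a power series in $\zeta$ with $\psi_i(0)=0$. If $\mu_i=0$, then $\psi_i=-\alpha_i\eta_i+\alpha_i\zeta^{\epsilon_i-i}$.

Necessity: Assume that $\det\Psi(\zeta)=0$. Its constant term is $\det\Psi(0)=\prod_i\psi_i(0)-1$. Hence, $\psi_i(0)\ne0$ for all $i$, which forces $\mu_i=0$ and $\alpha_i\ne0$. Therefore,
\[
\Psi(\zeta)=\Psi(0)+\big(\Delta_{ij}\,\zeta^{\epsilon_i-j}\big)_{i,j},\qquad\text{where }\Delta=\diag(\alpha_i)+B+Q.
\]
The right kernel of the singular matrix $\Psi(0)$ is given by $\xi_{i^+}=\psi_i(0)\xi_i$, so it is spanned by one vector with no zero entry. The same is true of the left kernel. The adjugate of $\Psi(0)$ is a nonzero multiple of the outer product of these two vectors, and thus every cofactor of $\Psi(0)$ is nonzero.

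Suppose that $\Delta\ne0$. Among its nonzero entries, take the unique $\Delta_{ij}$ with the least $\epsilon_i-j$. The coefficient of $\zeta^{\epsilon_i-j}$ in $\det\Psi(\zeta)$ is $\Delta_{ij}$ times a cofactor of $\Psi(0)$, which is nonzero. This contradiction shows that $\diag(\alpha_i)+B=-Q$. Dividing row $i$ by $\alpha_i$ and transposing gives a fitting matrix of $\mathcal{D}$ of rank at most $r$.

Sufficiency: Let $I+B$ be the transpose of a fitting matrix of $\mathcal{D}$ of rank at most $r$. Choose $Q=-(I+B)$, $\alpha_i=1$, $\eta_i=-1$, and $\mu_i=0$. Then, $\Psi(\zeta)=I-\Pi$, which is singular.
\end{IEEEproof}

\begin{cor}\label{cor:np}
For every fixed $q$, deciding whether a basic instance satisfies $\Nopt(\G,M,H)<n$ is NP-complete. Moreover, for any two finite fields of different characteristics, there is a basic instance which has a scalar linear code of length less than $n$ over the first field but not over the second.
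\end{cor}
\begin{IEEEproof}
A code can be verified by linear algebra, so the problem is in NP. For every fixed finite field, deciding whether a graph has minimum rank at most $3$ is NP-complete \cite{Peeters}. For any two finite fields of different characteristics, some graph has a smaller minimum rank over the first than over the second \cite{LS}. Both assertions now follow from Theorem \ref{thm:hard}.
\end{IEEEproof}

\begin{remark}
Every instance constructed in Theorem \ref{thm:hard} has a directed cycle of side information, so $\Nopt(\G,M)=\minrk_q(\G)<n$ over every field. Thus, the hardness and the dependence on the field in Corollary \ref{cor:np} are caused only by each receiver missing one sender.
\end{remark}

\section{Conclusions}\label{sec:concl}

We studied linear index codes in cellular networks where each message is stored by at most two senders and each receiver has a home sender. For anchored acyclic coverage, the optimal codelength was shown to be the minimum of a noncommutative rank. For anchored coverage, the worst-case ratio to full coverage was shown to be $3/2$ for layouts with a triangle, $4/3$ for bipartite layouts with a $4$-cycle, $k/(k-1)$ for a ring of $k$ cells, and $1$ for forests. For three senders, deciding whether a scalar linear code reduces the codelength was proved to be NP-complete.

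For the remaining layouts, our results place the worst-case ratio between $g/(g-1)$, where $g$ is the girth, and $3/2$ (or $4/3$ in the bipartite case). Its exact value for these layouts is not determined here. Neither is the ratio when messages have three or more copies, or when nonlinear codes are allowed for full coverage.

\end{document}
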